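# A Short Proof that Finding Best Consensus Motifs is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best consensus motif (BCM) problem asks for a motif that separates as many pairs of strings in a given sample as possible, by accepting the first string of a pair and rejecting the second. Tateishi, Maruyama and Miyano proved that its decision version is NP-complete for the type $\Omega_1$, whose components are sets of symbols, and for the type $\Omega_\infty$, which also has gaps of variable length. Their theorem holds even over a binary alphabet and for samples of the form $P\times N$ with $P$ and $N$ disjoint. We give a short proof of the whole theorem by one reduction from Vertex Cover that serves both types. The sizes of $P$ and $N$ are chosen so that the inequality of arithmetic and geometric means bounds the number of misclassified strings. We also observe that, for samples whose strings have a common length, the performance guarantee of their greedy algorithm for $\Omega_1$ needs no condition on the distributions of the independent random components.

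**Keywords:** computational complexity, motif discovery, vertex cover

## 1 Introduction

Functional sites of proteins are often described by short patterns called *motifs*, many of which are collected in the PROSITE database [2]. For instance, [AG]-$x(4)$-G-K-[ST] describes the sequences made of A or G, four arbitrary residues, G, K, and finally S or T. Every position of this motif is a set of symbols, and such a motif is said to be of type $\Omega_1$. The larger type $\Omega_\infty$ also allows gaps of variable length, such as $x(2,4)$ for two to four arbitrary residues.

Tateishi, Maruyama and Miyano [10] formulated the search for a motif in uncertain data as the *best consensus motif* (BCM) problem. When the data are a set $P$ of positive examples and a set $N$ of negative examples, the quantity to maximize is the number of accepted positive examples times the number of rejected negative examples. Their main theorem says that the problem is NP-complete for both $\Omega_1$ and $\Omega_\infty$, even over $\{0,1\}$.

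Their proof, which is the only earlier one we know, starts from a MAX2SAT formula with $n$ variables and $m$ clauses. It builds five families of strings out of $\Theta(n^2m)$ blocks each. Estimates of the product exclude the constant 1 and fix the length of the motif, and an exchange argument with four cases then determines the form of an optimal motif. The type $\Omega_1$ is handled by a second, modified instance.

Several neighboring problems have been studied. The consistency problem for regular patterns is treated in [5, 9], and the search for gapped motifs from positive examples alone in [8]. The closest to our argument is the problem of minimizing the number of examples misclassified by a Boolean monomial. Angluin and Laird [1] proved it NP-hard for monotone monomials and Kearns and Li [7] for general monomials; see [4] for later work. A binary motif of type $\Omega_1$ is a monomial, but these results concern a sum rather than a product, and they do not allow gaps of variable length.

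In this paper we prove the theorem of [10] for both types with a single instance, whose strings have length linear in the size of a graph. Two ingredients are borrowed. The encoding of vertices as positive examples and edges as negative examples is that of Angluin and Laird [1]. The use of negative examples that are one symbol too short, and the deletion of a 0 from a gap to reach them, come from Facts 1 and 2 of [10].

What we add is a way of joining these two ingredients. We pad the positive examples so that $|P|=|N|+k$. A product of at least $|N|^2$ then forces the motif to misclassify at most $k$ strings, by the inequality of arithmetic and geometric means. (The same inequality underlies Karp's reduction from Partition to Max Cut [6].) The rest of the proof only counts misclassified strings. No blocks are repeated, the constant 1 need not be excluded, and the form of an optimal motif need not be determined. The only outside result we use is the NP-completeness of Vertex Cover.

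Section 2 gives the definitions, and Section 3 proves the theorem. Section 4, which is independent of Section 3, shortens the analysis of the greedy algorithm of [10].

## 2 Best Consensus Motif Problem

We use the definitions of [10], identifying each motif component with the set of strings it stands for. Fix a finite alphabet $\Sigma$ with at least two symbols, two of which are named 0 and 1. We write $\Sigma^+$ for the set of nonempty strings and $\Sigma^{[i,j]}$ for the set of strings $w$ with $i\le |w|\le j$.

**Definition 1** A *type* is a family $\Omega$ of subsets of $\Sigma^*$. A *motif* of type $\Omega$ is a sequence $\pi=\pi_1\cdots\pi_p$ of members of $\Omega$, called its *components*. It *accepts* the strings $w_1\cdots w_p$ with $w_t\in\pi_t$ for $1\le t\le p$, and it *rejects* all other strings.

The two types under study are

$$
\Omega_1=\{z\mid \emptyset\ne z\subseteq\Sigma\},\qquad
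\Omega_\infty=\Omega_1\cup\{\Sigma^+\}\cup\{\Sigma^{[i,j]}\mid 1\le i\le j\}.
$$

We call $\Sigma^+$ and $\Sigma^{[i,j]}$ *gaps*. For a motif $\pi$ of type $\Omega_\infty$, let $\|\pi_t\|\ge 1$ be the least length of a string in $\pi_t$. Then $\|\pi\|=\|\pi_1\|+\cdots+\|\pi_p\|$ is the least length of a string accepted by $\pi$.

**Example 1** A motif of type $\Omega_1$ tests each position separately, so if it accepts $0100$ and $0010$, it also accepts $0110$. This fails for $\Omega_\infty$: the motif $\Sigma^+\{0\}\Sigma^+$ accepts the first two strings and rejects the third. Our reduction has to rule out this use of gaps.

A *yes-no sample* is a finite set $S$ of pairs $(\alpha,\beta)$ of distinct strings. A pair is *good* for $\pi$ when $\alpha$ is accepted and $\beta$ is rejected, and $\mathrm{cost}(S,\pi)$ counts the good pairs in $S$. In particular, let $S=P\times N$ with $P$ and $N$ disjoint. If $\pi$ accepts $a$ strings of $P$ and rejects $r$ strings of $N$, then

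$$
\mathrm{cost}(S,\pi)=ar.
$$

In this case an *error* of $\pi$ is a rejected string of $P$ or an accepted string of $N$.

The decision version of the *best consensus motif problem for $\Omega$* takes a yes-no sample $S$ and an integer $K\ge0$, and asks whether $\mathrm{cost}(S,\pi)\ge K$ for some motif $\pi$ of type $\Omega$.

## 3 Best Consensus Motif Problem is NP-Complete

A *vertex cover* of a simple graph is a set of vertices that meets every edge. Given a graph with $n$ vertices and an integer $k$, it is NP-complete to decide whether there is a vertex cover of size at most $k$ [6]. We may assume $1\le k<n$, since the other cases are trivial.

**Theorem 1** (Tateishi, Maruyama and Miyano [10]) *Over every fixed alphabet with at least two symbols, the best consensus motif problem is NP-complete*

*(1) for the type $\Omega_1$, and*

*(2) for the type $\Omega_\infty$.*

*Both statements remain true for $\Sigma=\{0,1\}$ and samples $S=P\times N$ with $P$ and $N$ disjoint.*

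**Proof.** We first check membership in NP. The case $K=0$ is trivial. Otherwise a motif $\pi$ of cost at least $K$ accepts some string of the sample, so $\|\pi\|\le\lambda$, where $\lambda$ is the greatest length of a string in the sample. Hence $\pi$ has at most $\lambda$ components, and each $\Sigma^{[i,j]}$ in it can be replaced by $\Sigma^{[i,\min(j,\lambda)]}$ without changing the cost. The result is a certificate of polynomial size. Whether it accepts a given string is decided in polynomial time by dynamic programming over the prefixes of the motif and of the string.

For hardness, let $G$ be a graph with vertices $1,\dots,n$ and edge set $E$, and let $1\le k<n$. Put

$$
q=|E|+2n,\qquad \ell=q+k,\qquad K=q^2,
$$

and note that $2n\le \ell-1$. Define the following binary strings (see Fig. 1):

$$
\begin{array}{ll}
s_i=0^{i-1}\,1\,0^{\ell-i} & \text{for } 1\le i\le \ell,\\[2pt]
d_e=0^{i-1}\,1\,0^{j-i-1}\,1\,0^{\ell-j} & \text{for } e=\{i,j\}\in E,\ i<j,\\[2pt]
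h_i=0^{i-1}\,1\,0^{\ell-1-i} & \text{for } 1\le i\le 2n.
\end{array}
$$

The strings $s_i$ and $d_e$ have length $\ell$, and the strings $h_i$ have length $\ell-1$. Let $P$ consist of all $s_i$, let $N$ consist of all $d_e$ and $h_i$, and let $S=P\times N$. Then $P$ and $N$ are disjoint, $|P|=q+k$ and $|N|=q$. The construction takes polynomial time.

$$
\begin{array}{c|cc}
P & N & \\ \hline
s_1=100000000 & d_{\{1,2\}}=110000000 & h_1=10000000\\
s_2=010000000 & d_{\{2,3\}}=011000000 & h_2=01000000\\
\vdots & & \vdots\\
s_9=000000001 & & h_6=00000100
\end{array}
$$

Figure 1: The examples for the path 1–2–3 and $k=1$. Here $q=8$ and $\ell=9$.

We show that a vertex cover of size at most $k$ gives a motif of type $\Omega_1$ with cost $K$, and that a motif of type $\Omega_\infty$ with cost at least $K$ gives such a cover. Since $\Omega_1\subseteq\Omega_\infty$, this proves (1) and (2) together.

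Suppose that $C$ is a vertex cover of size at most $k$. By adding vertices we may assume $|C|=k$. Let $\pi=\pi_1\cdots\pi_\ell$, where $\pi_i=\{0\}$ for $i\in C$ and $\pi_i=\Sigma$ otherwise. This motif accepts exactly the $\ell-k=q$ positive examples $s_i$ with $i\notin C$. It rejects every $d_e$ because $C$ meets $e$, and every $h_i$ because $h_i$ is too short. Thus $\mathrm{cost}(S,\pi)=q^2$.

Conversely, let $\pi=\pi_1\cdots\pi_p$ be a motif of type $\Omega_\infty$ that accepts $a$ positive examples and rejects $r$ negative examples, with $ar\ge q^2$. Then $a+r\ge2\sqrt{ar}\ge 2q$, so the number of errors of $\pi$ is

$$
(q+k-a)+(q-r)\le k. \tag{$*$}
$$

**Claim 1.** $\|\pi\|=\ell$.

*Proof.* Since $a>0$, we have $\|\pi\|\le\ell$. Assume $\|\pi\|<\ell$. Let $1\le i\le n$, and suppose that $\pi$ accepts $s_{2i}$, say $s_{2i}=w_1\cdots w_p$ with $w_t\in\pi_t$ for all $t$. Then $|w_t|>\|\pi_t\|\ge1$ for some $t$. This $\pi_t$ must be a gap, and $w_t$ contains a 0 because $s_{2i}$ has only one 1. Deleting that 0 from $w_t$ leaves a string of $\pi_t$. So $\pi$ accepts $h_{2i-1}$ or $h_{2i}$, according as the deleted 0 lies to the left or to the right of the 1 in $s_{2i}$.

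Hence each of the $n$ disjoint sets $\{s_{2i},h_{2i-1},h_{2i}\}$ contains an error. As $n>k$, this contradicts $(*)$. □

**Claim 2.** For every edge $e=\{i,j\}$, at least one of $s_i$, $s_j$, $d_e$ is an error.

*Proof.* By Claim 1, in an accepted string of length $\ell$ each component $\pi_t$ takes exactly $\|\pi_t\|$ symbols. On strings of this length, $\pi$ therefore agrees with the motif $z_1\cdots z_\ell$ of type $\Omega_1$ obtained by replacing each gap $\pi_t$ with $\|\pi_t\|$ copies of $\Sigma$. At every position, $d_e$ has the same symbol as $s_i$ or as $s_j$. So if $\pi$ accepts both $s_i$ and $s_j$, it accepts $d_e$. □

Now choose the vertex $i$ for each error $s_i$ with $i\le n$, and one endpoint of $e$ for each error $d_e$. The chosen vertices form a vertex cover by Claim 2, and there are at most $k$ of them by $(*)$. □

## 4 Approximating the Problem for $\Omega_1$ by Averaging

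The second theorem of [10] concerns a greedy algorithm for $\Omega_1$. Let all strings of the sample $S$ have the same length $n$. Let $\pi_1,\dots,\pi_n$ be independent random members of $\Omega_1$, with distributions $p_1,\dots,p_n$ given by rational numbers. For $0\le k\le n$ and $z_1,\dots,z_k\in\Omega_1$, put

$$
F_k(z_1,\dots,z_k)=\mathbf E\,[\mathrm{cost}(S,z_1\cdots z_k\pi_{k+1}\cdots\pi_n)].
$$

For $k=1,\dots,n$ in turn, the algorithm picks $z_k\in\Omega_1$ to maximize $F_k(z_1,\dots,z_k)$. It outputs $\hat\pi=z_1\cdots z_n$.

As noted in [10], this takes polynomial time for fixed $\Sigma$. Indeed, for independent components $\rho_1,\dots,\rho_n$, each fixed or random, the pair $(\alpha_1\cdots\alpha_n,\beta_1\cdots\beta_n)$ is good for $\rho_1\cdots\rho_n$ with probability

$$
\prod_{j=1}^n\Pr[\alpha_j\in\rho_j]-\prod_{j=1}^n\Pr[\{\alpha_j,\beta_j\}\subseteq\rho_j],
$$

and $F_k$ is a sum of $|S|$ such terms.

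The following guarantee is proved in [10] under two inequalities on each $p_k$. The standard method of conditional expectations, which goes back to Erdős and Selfridge [3], gives it without them.

**Theorem 2** *Let all strings of $S$ have length $n$, and let $\pi_1,\dots,\pi_n$ be independent with arbitrary distributions on $\Omega_1$. Then the output of the greedy algorithm satisfies*

$$
\mathrm{cost}(S,\hat\pi)\ge \mathbf E\,[\mathrm{cost}(S,\pi_1\cdots\pi_n)].
$$

**Proof.** By independence and the choice of $z_k$, for $1\le k\le n$ we have

$$
F_{k-1}(z_1,\dots,z_{k-1})=\sum_{z\in\Omega_1}p_k(z)\,F_k(z_1,\dots,z_{k-1},z)\le F_k(z_1,\dots,z_k).
$$

Hence $\mathbf E\,[\mathrm{cost}(S,\pi_1\cdots\pi_n)]=F_0\le F_n(z_1,\dots,z_n)=\mathrm{cost}(S,\hat\pi)$. □

## 5 Conclusion

We have proved the NP-completeness of the BCM problem for $\Omega_1$ and $\Omega_\infty$ by one reduction from Vertex Cover. The product in the cost is used only once in the converse direction, to obtain the error bound $(*)$. The same instance shows NP-hardness for every type $\Omega$ with $\Omega_1\subseteq\Omega\subseteq\Omega_\infty$, even when each example is a binary string with at most two 1's and the examples have only two, consecutive, lengths. We have also reduced the analysis of the greedy algorithm for $\Omega_1$ to an averaging identity. Neither argument addresses the question, raised in [10], of approximating the problem for $\Omega_\infty$ with a good guarantee.
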